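# SAFE META-REINFORCEMENT LEARNING VIA A VARIANCE BOUND: A SHORT PROOF OF NEAR-OPTIMALITY AND ANYTIME SAFETY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the near-optimality and safety theorem for dual-method-based safe meta-reinforcement learning (Anonymous, Theorem 1). We give a short proof with the original algorithm and constants. It rests on one variance estimate and makes no use of the original state-visitation assumption. The theorem as printed is false, so our statement carries two explicit conditions. For discrete state spaces, the first is weaker than the restriction γ ≥ 1/2 made inside the original proof. The second excludes only a range of small positive task radii. Counterexamples show that neither can be deleted, and that the second is sharp up to an absolute constant.

## 1 INTRODUCTION

Safe meta-reinforcement learning (safe meta-RL) seeks an initial policy that adapts quickly to a new constrained task without violating its constraints. Anonymous, called *the source* below, adapts a policy by solving a KL-penalized surrogate problem. Its main theorem makes three claims: the adapted policy exists, its constraint violation is controlled by the radius of the task distribution, and its optimality gap is controlled by the variance of that distribution.

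The difficulty is to bound the surrogate error by the *average* KL divergence under the old policy. The source expands a resolvent to second order, splits the state space, and converts a maximum over states into an average through a visitation assumption. We avoid all three steps. The error is the mean, under the new policy, of a function that is centered under the old one. The Bellman equation bounds the variance of this function, and a change of measure finishes the argument.

**Main contribution.**

(i) **A shorter proof.** All three claims follow from one lemma and one proposition. Apart from elementary analysis, we use only Pinsker's inequality and the entropy inequality.

(ii) **No visitation assumption.** The lemma holds for all pairs of policies, safe or not, on general state and action spaces.

(iii) **A necessary correction.** We do not prove the theorem in its full printed generality, because Proposition 2 refutes it. We prove its conclusions, unchanged, under conditions (C1) and (C2) below.

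Table 1: Comparison with the original argument

| | Source | This paper |
|---|---|---|
| Surrogate error | Resolvent expansion, state splitting, max-to-average conversion | One variance estimate |
| Visitation assumption | Used | Not used |
| Imported RL result | Lemma 3 of Achiam et al. (2017) | None |
| Intermediate results | Lemmas 4–7, Propositions 1 and 4, Theorem 2 | Lemma 1, Proposition 1 |
| Discount factor | γ ≥ 1/2, assumed in the proof | γ ≥ 1/3, or any γ satisfying (C1) |
| Feasibility of the central policy | Claimed always, which is false | Proved under (C2) |

**Related works.** Appendix A discusses earlier work and credits the ideas used here.

## 2 PROBLEM STATEMENT

**CMDP.** Tasks $\tau\in\Gamma$ are drawn from $\mathbb P(\Gamma)$. They share discrete or continuous state and action spaces and a discount factor $\gamma\in(0,1)$. We put $\kappa\triangleq\gamma/(1-\gamma)$. Each task has an initial law $\rho_\tau$, a transition kernel $P_\tau$, a bounded reward, and $p$ bounded costs with thresholds $d_{i,\tau}$. The index $i=0$ refers to the reward, and $i=1,\dots,p$ to the costs.

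**Policy.** Let $\Pi$ be the set of stationary stochastic policies. Meta-policies come from a softmax family $\pi_\phi(\cdot|s)\propto\exp f_\phi(s,\cdot)$. For index $i$, the value, action-value and advantage functions are $V^\pi_{i,\tau}$, $Q^\pi_{i,\tau}$ and $A^\pi_{i,\tau}=Q^\pi_{i,\tau}-V^\pi_{i,\tau}$. Set

$$J_{i,\tau}(\pi)\triangleq\mathbb E_{\rho_\tau}V^\pi_{i,\tau},\qquad \nu^\pi_\tau\triangleq(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t\in\cdot\mid\pi),\qquad B_i\triangleq\sup_{\tau,\pi,s,a}|A^\pi_{i,\tau}(s,a)|.$$

The source writes $A^{max}$ for $B_0$ and $A^{max}_{c_i}$ for $B_i$.

**Surrogates.** For $\pi,\pi'\in\Pi$, define

$$L_{i,\tau}(\pi'|\pi)\triangleq J_{i,\tau}(\pi)+\frac{\mathbb E_{s\sim\nu^\pi_\tau,\,a\sim\pi'(\cdot|s)}A^\pi_{i,\tau}(s,a)}{1-\gamma},\qquad K_\tau(\pi'|\pi)\triangleq\mathbb E_{s\sim\nu^\pi_\tau}D_{KL}\big(\pi'(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$

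We use the convention $0\cdot\infty=0$.

## 3 SAFE META-RL FRAMEWORK

Both modules are those of the source.

### 3.1 Safe policy adaptation

Given weights $\lambda_i\ge0$ and tolerances $\delta_i\ge0$, the adapted policy $\mathcal A^s(\pi,\tau)$ is any solution of

$$\max_{\pi'\in\Pi}\ L_{0,\tau}(\pi'|\pi)-\lambda_0K_\tau(\pi'|\pi)\quad\text{s.t.}\quad L_{i,\tau}(\pi'|\pi)+\lambda_iK_\tau(\pi'|\pi)\le d_{i,\tau}+\delta_i\quad\forall i\ge1. \tag{1}$$

We have divided the source's objective by $1-\gamma$ and added a constant. Its parameters are thus $\lambda=(1-\gamma)\lambda_0$, $\lambda_{c_i}=\lambda_i$ and $\delta_{c_i}=\delta_i$.

### 3.2 Safe meta-policy training

The meta-parameter $\phi^*$ is a solution of

$$\max_\phi\ \mathbb E_\tau\,J_{0,\tau}(\mathcal A^s(\pi_\phi,\tau))\quad\text{s.t.}\quad J_{i,\tau}(\pi_\phi)\le d_{i,\tau}+\delta_i\quad\forall i\ge1,\ \forall\tau\in\Gamma. \tag{2}$$

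## 4 THEORETICAL RESULTS

As in the source, we assume that (2) is feasible and take a solution $\phi^*$ as given.

The source's Assumption 2 asks for a set $\mathcal S^v$ on which every safe policy has visitation at least $\eta$ per state and at least $\alpha$ in total. Here only the number $\theta\triangleq\eta\alpha>0$ matters, and it need not have this interpretation. We use the source's weights

$$\lambda_i=\frac{4\gamma B_i}{\theta(1-\gamma)^2},\qquad i=0,\dots,p,$$

and require

$$\theta^2\le\min\{1,2\kappa\}. \tag{C1}$$

On a discrete state space $\eta$ and $\alpha$ are at most 1, so (C1) is automatic for $\gamma\ge1/3$. The source assumes $\gamma\ge1/2$ at the end of the proof of its Lemma 7. If $\eta$ bounds a density, it depends on the units of the state space, and $\theta\le1$ is an additional normalization.

### 4.1 Monotonic improvement and anytime safety

The following lemma contains the main work. It is proved in Appendix B.2.

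**Lemma 1.** *Suppose (C1) holds. For every task $\tau$, every $i=0,\dots,p$ and all $\pi,\pi'\in\Pi$,*

$$|J_{i,\tau}(\pi')-J_{i,\tau}(\pi)|\le\frac{B_i}{1-\gamma}\sqrt{2K_\tau(\pi'|\pi)}, \tag{3}$$

$$|J_{i,\tau}(\pi')-L_{i,\tau}(\pi'|\pi)|\le\lambda_iK_\tau(\pi'|\pi). \tag{4}$$

It gives the following description of one adaptation step, proved in Appendix B.3.

**Proposition 1.** *Suppose (C1) holds and $J_{i,\tau}(\pi)\le d_{i,\tau}+\delta_i$ for all $i\ge1$. Then (1) has a solution, and every solution $\pi^\tau$ satisfies:*

*(a) $J_{i,\tau}(\pi^\tau)\le d_{i,\tau}+\delta_i$ for all $i\ge1$;*

*(b) $J_{0,\tau}(\pi^\tau)\ge J_{0,\tau}(\pi')-2\lambda_0K_\tau(\pi'|\pi)$ for every $\pi'$ such that $J_{i,\tau}(\pi')+2\lambda_iK_\tau(\pi'|\pi)\le d_{i,\tau}+\delta_i$ for all $i\ge1$.*

Taking $\pi'=\pi$ in (b) shows that adaptation never lowers the reward. When all $\delta_i=0$, induction on (a) shows that every policy obtained from $\pi_{\phi^*}$ by repeated adaptation is safe.

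### 4.2 Near-optimality and safety of the learned meta-policy

**Definitions.** Let $\pi^\tau_{*,[\epsilon]}$ maximize $J_{0,\tau}$ subject to $J_{i,\tau}\le d_{i,\tau}-\epsilon$ for all $i\ge1$. Let $\mathcal E$ be the set of $\epsilon\ge0$ for which this policy exists for every task. The task variance and radius are

$$\mathcal Var^\epsilon\triangleq\min_\phi\mathbb E_\tau K_\tau(\pi^\tau_{*,[\epsilon]}|\pi_\phi),\qquad R\triangleq\max_{\tau\in\Gamma,\ \epsilon\in\mathcal E}K_\tau(\pi^\tau_{*,[\epsilon]}|\hat\pi_\epsilon),$$

where the *central policy* $\hat\pi_\epsilon$ attains the minimum. Like the source, we take these extrema to exist and be finite. Our second condition is

$$R=0\quad\text{or}\quad\theta^2\le32\kappa^2R. \tag{C2}$$

For example, at $\gamma=0.99$ it can fail only if $0<R<3.2\times10^{-6}\,\theta^2$.

**Theorem 1.** *Suppose (C1) holds. Let $\epsilon\in\mathcal E$ and $\delta_i=2\lambda_iR-\epsilon\ge0$ for all $i\ge1$, and let $\phi^*$ solve (2). Then $\mathcal A^s(\pi_{\phi^*},\tau)$ exists for every $\tau\in\Gamma$, and*

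$$J_{i,\tau}(\mathcal A^s(\pi_{\phi^*},\tau))-d_{i,\tau}\le\frac{8\gamma A^{max}_{c_i}}{\eta\alpha(1-\gamma)^2}R-\epsilon\qquad\forall i\ge1. \tag{5}$$

*If (C2) also holds, or more generally if $\hat\pi_\epsilon$ is feasible for (2), then*

$$\mathbb E_\tau\,J_{0,\tau}(\mathcal A^s(\pi_{\phi^*},\tau))\ge\mathbb E_\tau\,J_{0,\tau}(\pi^\tau_{*,[\epsilon]})-\frac{8\gamma A^{max}}{\eta\alpha(1-\gamma)^2}\,\mathcal Var^\epsilon. \tag{6}$$

The proof is in Appendix B.4. Bounds (5) and (6) are exactly (8) and (7) of the source.

Both conditions hold once $\eta$ is small enough, and lowering $\eta$ preserves the source's Assumption 2. Thus, for every $\gamma$ and every task distribution, the printed theorem holds for all sufficiently small $\eta$. It does not hold for every admissible $\eta$, as Appendix B.5 shows.

**Proposition 2.** *There are instances that satisfy the hypotheses of the source's Theorem 1, have all $\delta_i=0$, and behave as follows.*

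*(a) For any $\gamma\ge1/3$, bound (6) can fail although $\theta=1$ and $\theta^2\le160^2\kappa^2R$. Hence the constant $32$ in (C2) cannot be replaced by $160^2$.*

*(b) For all sufficiently small $\gamma$, bound (5) can fail on three states. If $\eta$ bounds a density, it can fail for any $\gamma$.*

## 5 CONCLUSION

One variance estimate controls the surrogate error by the average KL divergence, with no assumption on state visitation. This gives the source's safety and near-optimality bounds with their original constants, under two conditions that cannot be omitted.

## REFERENCES

J. Achiam, D. Held, A. Tamar, and P. Abbeel. Constrained policy optimization. *ICML*, 2017.

Anonymous. Safe meta-reinforcement learning via dual-method-based policy adaptation: Near-optimality and anytime safety guarantee. Manuscript under double-blind review.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

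S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3, 1975.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Y. Li, J. Liu, J. Xu, Y. Tong, Z. Li, Q. Liu, and B. Wang. Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075, 2025.

T. Ni and M. Kamgarpour. Constrained meta reinforcement learning with provable test-time safety. *ICML*, 2026.

P. Qi, X. Zhou, Z. Liu, T. Pang, C. Du, M. Lin, and W. S. Lee. Rethinking the trust region in LLM reinforcement learning. arXiv:2602.04879, 2026.

J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. *ICML*, 2015.

M. J. Sobel. The variance of discounted Markov decision processes. *Journal of Applied Probability*, 19, 1982.

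K. Wang, N. Kallus, and W. Sun. The central role of the loss function in reinforcement learning. arXiv:2409.12799, 2024.

S. Xu and M. Zhu. Meta-reinforcement learning with universal policy adaptation: Provable near-optimality under all-task optimum comparator. *NeurIPS*, 2024.

S. Xu and M. Zhu. Efficient safe meta-reinforcement learning: Provable near-optimality and anytime safety. *NeurIPS*, 2025.

# APPENDIX

## A RELATED WORKS

**Safe meta-RL.** The framework and the comparison through a central policy are due to the source (Lemma 6 and Theorem 2), building on Xu & Zhu (2024). We retain that comparison, but two other steps of the source cannot be retained:

- Its Lemma 4 bounds the surrogate error by a quantity that vanishes whenever the policies agree on $\mathcal S^v$. The error itself need not vanish then.
- Its Lemma 7 obtains feasibility of the central policy by bounding a term linear in $\pi'-\pi$ by a quadratic one. The example in Proposition 2(a) refutes that lemma.

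Xu & Zhu (2025) study the same two-module framework. We have not examined their full text, and our comparisons and counterexamples concern only the source manuscript. Ni & Kamgarpour (2026) prove safety and sample-complexity guarantees for a different algorithm.

**Surrogate bounds.** The surrogate and the performance difference identity, rederived in (9), go back to Kakade & Langford (2002). Schulman et al. (2015) bound the error by a maximum divergence, and Achiam et al. (2017) use the square root of an average KL divergence. In finite horizon $T$, Li et al. (2025) obtain a $T^{3/2}$ bound involving the maximum KL divergence, and Qi et al. (2026) give a bound linear in average total variation. We know of no earlier proof of (4) without a visitation assumption.

**Techniques.** Step 2 below is a variant of the Bellman variance argument of Sobel (1982) and Azar et al. (2013). Step 3 is the standard Donsker–Varadhan change of measure. Variance-sensitive comparisons of means also appear in RL in Wang et al. (2024). The existence proof is the midpoint argument of Csiszár (1975). Our contribution to Lemma 1 is to apply the first two tools to the centered difference of action-value functions.

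## B ANALYSIS AND PROOF

### B.1 Auxiliary results

For probability measures $\mu,\mu'$ and bounded $X$, Pinsker's inequality and the entropy inequality (Boucheron et al., 2013, Chapter 4) state that

$$\|\mu'-\mu\|_1^2\le2D_{KL}(\mu'\|\mu),\qquad \mathbb E_{\mu'}X\le D_{KL}(\mu'\|\mu)+\log\mathbb E_\mu e^X.$$

### B.2 Proof of Lemma 1

Drop $i$ and $\tau$ from the notation, and write $K=K(\pi'|\pi)$ and $L=L(\pi'|\pi)$. Let $\mathbb E$ average over $s\sim\nu^\pi$, $a\sim\pi(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. Let $\mathbb E'$ use the same law of $s$, with $a\sim\pi'(\cdot|s)$. By the definition of $\nu^\pi$, every bounded $g$ satisfies

$$\mathbb E\,g(s)=(1-\gamma)\,\mathbb E_\rho\,g+\gamma\,\mathbb E\,g(s'). \tag{7}$$

**Step 1: the error is a mean.** Define

$$w=V^{\pi'}-V^\pi,\qquad u=Q^{\pi'}-Q^\pi,\qquad m(s)=\mathbb E_{a\sim\pi(\cdot|s)}u(s,a),\qquad h=w-m.$$

The Bellman equation gives $u(s,a)=\gamma\,\mathbb E[w(s')\mid s,a]$. Also $h(s)=-\mathbb E_{a\sim\pi(\cdot|s)}A^{\pi'}(s,a)$, so $|h|\le B$. Since $A^{\pi'}(s,\cdot)$ has mean zero under $\pi'(\cdot|s)$, Pinsker's inequality at each state gives

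$$\mathbb Eh^2\le2B^2K. \tag{8}$$

Taking $g=w$ in (7) yields

$$(1-\gamma)\big(J(\pi')-J(\pi)\big)=\mathbb Eh, \tag{9}$$

and (3) follows by Cauchy–Schwarz. Moreover $\mathbb E'u=\mathbb E\,w(s)-\mathbb E'A^\pi$, so

$$(1-\gamma)\big(J(\pi')-L\big)=\mathbb Eh-\mathbb E'A^\pi=\mathbb E'[u-m]. \tag{10}$$

**Step 2: range and variance.** From $w=h+m$ we get $\|w\|_\infty\le B+\gamma\|w\|_\infty$. Hence $|u|\le\kappa B$ and $|u-m|\le2\kappa B$.

Now apply, in turn, Jensen's inequality, (7) with $g=w^2$, and $(m+h)^2\le m^2/\gamma+h^2/(1-\gamma)$:

$$\mathbb Eu^2\le\gamma^2\,\mathbb E\,w(s')^2\le\gamma\,\mathbb E\,w(s)^2\le\mathbb Em^2+\kappa\,\mathbb Eh^2.$$

Since $m$ is the conditional mean of $u$ given $s$, (8) gives

$$\mathbb E(u-m)^2=\mathbb Eu^2-\mathbb Em^2\le2\kappa B^2K. \tag{11}$$

**Step 3: change of measure.** If $B=0$, then $u=m=0$ and (10) proves (4). Otherwise let $X=\pm\theta(u-m)/(2\kappa B)$. Then $\mathbb EX=0$. By Step 2 and (C1), $|X|\le1$ and $\mathbb EX^2\le\theta^2K/(2\kappa)\le K$.

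The laws of $(s,a)$ under $\mathbb E'$ and $\mathbb E$ have the same state marginal, so their KL divergence is $K$. The entropy inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give

$$\mathbb E'X\le K+\log(1+\mathbb EX^2)\le2K.$$

Using both signs in (10), we obtain $(1-\gamma)|J(\pi')-L|\le4\kappa BK/\theta$, which is (4). □

### B.3 Proof of Proposition 1

Suppress $\tau$ and the base policy $\pi$. Write $F=L_0-\lambda_0K$ and $G_i=L_i+\lambda_iK$ for the objective and constraint functions of (1). By (4),

$$J_0-2\lambda_0K\le F\le J_0,\qquad J_i\le G_i\le J_i+2\lambda_iK.$$

For (a), we have $J_i(\pi^\tau)\le G_i(\pi^\tau)\le d_i+\delta_i$. For (b), the upper bound on $G_i$ shows that $\pi'$ is feasible for (1). Therefore

$$J_0(\pi^\tau)\ge F(\pi^\tau)\ge F(\pi')\ge J_0(\pi')-2\lambda_0K(\pi').$$

It remains to prove existence. The policy $\pi$ is feasible because $G_i(\pi)=J_i(\pi)$. If $B_0=0$, then $F$ is constant and $\pi$ is a solution.

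Otherwise, take feasible policies $\pi_n$ with $K(\pi_n)<\infty$ and with $F(\pi_n)$ tending to the finite supremum $F^*$. Let $z_n=d\pi_n/d\pi$, viewed in $L^1(\nu^\pi\otimes\pi)$. The midpoint $\bar\pi=(\pi_n+\pi_l)/2$ is feasible by convexity. Since $L_0$ is affine, Pinsker's inequality gives

$$\begin{aligned}2F^*-F(\pi_n)-F(\pi_l)&\ge\lambda_0\big(K(\pi_n)+K(\pi_l)-2K(\bar\pi)\big)\\&=\lambda_0\,\mathbb E_{\nu^\pi}\big[D_{KL}(\pi_n\|\bar\pi)+D_{KL}(\pi_l\|\bar\pi)\big]\ge\tfrac{\lambda_0}{4}\|z_n-z_l\|_1^2.\end{aligned}$$

So $z_n$ converges in $L^1$, and its limit is the density of a policy. Each $L_i$ is continuous in $L^1$ because advantages are bounded. The functional $K=\mathbb E[z\log z]$ is lower semicontinuous by Fatou's lemma. The limit policy is therefore feasible and attains $F^*$. □

### B.4 Proof of Theorem 1

Since $\pi_{\phi^*}$ is feasible for (2), Proposition 1 gives existence and (5).

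Condition (C2) says that $\sqrt{2R}\le8\kappa R/\theta$. Under it, (3) gives, for every task and every $i\ge1$,

$$J_{i,\tau}(\hat\pi_\epsilon)\le J_{i,\tau}(\pi^\tau_{*,[\epsilon]})+\frac{B_i\sqrt{2R}}{1-\gamma}\le d_{i,\tau}-\epsilon+2\lambda_iR=d_{i,\tau}+\delta_i. \tag{12}$$

Thus $\hat\pi_\epsilon$ is feasible for (2). This is the only use of (C2).

Because $K_\tau(\pi^\tau_{*,[\epsilon]}|\hat\pi_\epsilon)\le R$, Proposition 1(b) applies with $\pi=\hat\pi_\epsilon$ and $\pi'=\pi^\tau_{*,[\epsilon]}$. Averaging over tasks and using the optimality of $\phi^*$,

$$\mathbb E_\tau J_{0,\tau}(\mathcal A^s(\pi_{\phi^*},\tau))\ge\mathbb E_\tau J_{0,\tau}(\mathcal A^s(\hat\pi_\epsilon,\tau))\ge\mathbb E_\tau J_{0,\tau}(\pi^\tau_{*,[\epsilon]})-2\lambda_0\mathcal Var^\epsilon.$$

This is (6). □

### B.5 Proof of Proposition 2

Theorem 1 does not depend on this section. Both examples have actions $a\in\{0,1\}$. We use the standard bounds on the binary KL divergence,

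$$2(q-v)^2\le\mathrm{kl}(q\|v)\le\frac{(q-v)^2}{v(1-v)}.$$

**(a) Failure of near-optimality.** Take one state, $\eta=\alpha=1$ and $f_\phi(a)=\phi a$. Identify a policy with its probability $q$ of action 1. Let the two costs be $a$ and $1-a$, and put $x=1/(160\kappa)\le1/80$. There are two tasks.

| Task | Probability | Reward | $(1-\gamma)(d_1,d_2)$ | Safe policies |
|---|---|---|---|---|
| I | 0.99 | $a/40$ | $(\frac12+x,\ \frac12)$ | $q\in[\frac12,\frac12+x]$ |
| II | 0.01 | $a$ | $(\frac12,\ \frac12+x)$ | $q\in[\frac12-x,\frac12]$ |

For all $i$ we have $B_i=1$, $L_{i,\tau}=J_{i,\tau}$ and $(1-\gamma)\lambda_i=4\kappa$.

Write $t=(1-\gamma)\epsilon$. Then $\epsilon\in\mathcal E$ exactly when $0\le t\le x/2$. The conservative optima are $q_{\rm I}=\frac12+x-t$ and $q_{\rm II}=\frac12-t$, and the central policy is their mean $0.99q_{\rm I}+0.01q_{\rm II}$. All three lie in $[0.4,0.6]$, so the binary KL bounds give

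$$x^2\le R\le5x^2,\qquad\mathcal Var^\epsilon\le x^2/20.$$

In particular $160^2\kappa^2R\ge1=\theta^2$.

Choose $t=8\kappa R$. Then $t\le x/4$, so $\epsilon\in\mathcal E$, and $\delta_1=\delta_2=0$. The only feasible meta-policy is $q=\frac12$, which therefore solves (2).

On task II, the first constraint of (1) forces the adapted policy to satisfy $q\le\frac12$. On task I, its objective value is at least that of $q=\frac12$. Hence $(q-\frac12)/40\ge8\kappa(q-\frac12)^2$, which gives $q\le\frac12+\frac x2$.

The expected optimality gap, multiplied by $1-\gamma$, is therefore at least

$$\frac{0.99}{40}\Big(\frac x2-t\Big)-0.01\,t\ \ge\ 0.59\cdot\frac{x}{160}.$$

Bound (6) would make it at most $8\kappa\,\mathcal Var^\epsilon\le0.4\cdot x/160$. So (6) fails.

**(b) Failure of safety.** Take one task with one cost and states $s_0,s_1,s_2$, starting at $s_0$. Action 1 at $s_0$ leads to $s_1$, and all other transitions lead to $s_2$. The reward is $a$ at $s_1$. The cost is $a$ at $s_0$ and at $s_1$. Both vanish elsewhere.

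Let $f_\phi\equiv0$, so the meta-policy is uniform and $R\le\log2$. The source's Assumption 2 holds with $\mathcal S^v=\{s_0\}$ and $\eta=\alpha=1-\gamma$. Here $B_0=1$ and $B_1=1+\gamma$, so $\lambda_i/\gamma\to4$ as $\gamma\to0$.

Let a policy choose action 1 with probability $\frac12+x$ at $s_0$ and $\frac12+y$ at $s_1$. With $k(x)=\mathrm{kl}(\frac12+x\,\|\,\frac12)$,

$$J_0=\gamma(\tfrac12+x)(\tfrac12+y),\qquad J_1=\tfrac12+x+J_0,$$

$$L_i=J_i-\gamma xy,\qquad K=(1-\gamma)\big(k(x)+\tfrac\gamma2k(y)\big).$$

The unconstrained maximizer $(x,y)$ of $L_0-\lambda_0K$ is unique and satisfies

$$k'(x)=\frac{\gamma}{2(1-\gamma)\lambda_0},\qquad k'(y)=\frac1{(1-\gamma)\lambda_0},\qquad\text{where }k'(x)=2\,\mathrm{artanh}(2x).$$

As $\gamma\to0$, we get $y\to\frac12$ and $x\to x_0=\frac12\tanh\frac1{16}\in(0,\frac1{32})$.

Set $d_1$ equal to $L_1+\lambda_1K$ at this maximizer. Since $x,y>0$, the uniform policy is safe and $d_1\ge\frac12$. For small $\gamma$, the choice $\epsilon=2\lambda_1R$ lies in $\mathcal E=[0,d_1]$ and gives $\delta_1=0$. The maximizer then solves (1), yet

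$$\frac{J_1-d_1}{\gamma}=xy-\frac{\lambda_1}{\gamma}K\ \longrightarrow\ \frac{x_0}2-4k(x_0)\ \ge\ x_0\Big(\frac12-16x_0\Big)>0.$$

So (5) fails for all sufficiently small $\gamma$.

For the density version, fix $\gamma$ and replace each state by an interval of length $\ell$, entered uniformly. Then $\eta=(1-\gamma)/\ell$ is admissible. Choose $d_1$ and $\epsilon$ as above and let $\ell\to0$. Now $\lambda_i\to0$ and $x,y\to\frac12$, so $J_1-d_1\to\gamma/4>0$. □

## C LIMITATIONS AND FUTURE WORKS

Like the source's theorem, ours concerns exact advantages and exact solutions of (1) and (2). It does not address estimation error or convergence of training.

When (C2) fails, (6) can be recovered at the price of a larger tolerance. The arithmetic–geometric mean inequality gives

$$\frac{B_i\sqrt{2R}}{1-\gamma}\le2\lambda_iR+\frac{\theta B_i}{16\gamma}.$$

Adding $\theta B_i/(16\gamma)$ to $\delta_i$ therefore restores the feasibility conclusion of (12) for every $R$. Under (C1), the same proof then gives (6) unchanged, and (5) with this term added. The best constants in (C1) and (C2) remain to be determined.
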